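# Clockwork Templates: A Nearly Tight Conditional Lower Bound for Hierarchical Deformation Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonrigid deformations have many degrees of freedom, and worst-case guarantees for estimating them are expensive. Hierarchical data-driven descent (Tian and Narasimhan 2015) uses $O(C_1^d+C_2\log 1/\epsilon)$ samples when relaxed Lipschitz conditions hold on a hierarchy of patches. We study how far the exponent $d$ can be lowered for $K$ landmarks on a square grid. With $m=\min(d,\sqrt K)$, the first step of the descent can be computed with $C_1^{O(m)}\mathrm{poly}(K)$ operations. We prove that 3-SAT with $n$ clauses reduces to this step in randomized polynomial time, with $m=n\,\mathrm{polylog}\,n$. The templates in the reduction satisfy the relaxed Lipschitz conditions at every layer of any hierarchy of grid-aligned patches. If 3-SAT needs randomized time $2^{n^{1-o(1)}}$, every estimator therefore needs time $2^{m^{1-o(1)}}$, even to improve the trivial error bound by one percent. The result holds in every $L^s$ image norm, with noise-free images and bases arbitrarily close to bilinear. For exactly bilinear bases it holds in the maximum norm with arbitrarily small noise.

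**Keywords** Deformation estimation · Data-driven descent · Lipschitz conditions · Lower bounds · Unique decoding

## 1 Introduction

Registration and tracking of deforming objects rely on a dense warp between a template and an observed image. Local optimization finds a warp quickly, but it may find the wrong one. Nearest neighbor search can be made to find the right one, at a cost exponential in the number $d$ of degrees of freedom.

Tian and Narasimhan (2012) showed that $O(C^d\log 1/\epsilon)$ samples give accuracy $\epsilon$ under a global Lipschitz condition. Their hierarchical version (Tian and Narasimhan 2015), called HDD below, needs $O(C_1^d+C_2\log 1/\epsilon)$ samples under relaxed conditions on patches. The remaining exponential term is spent in the top layers.

It is not clear that this term is necessary. The conditions make the solution stable, the bases are local, and the warps almost form a group. A counting argument cannot decide the question, because every sample is computed from the template, which already holds all the information. The real cost of the samples is computation.

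In this paper we bound that cost from below for all algorithms, while keeping HDD's assumptions true. Let $K$ be the number of landmarks and $m=\min(d,\sqrt K)$. We make three contributions.

*First*, we construct templates from four tiles: a blank, a dot and two gears. Their deformed images encode linear equations in binary unknowns. They satisfy the relaxed Lipschitz conditions at all layers whenever the equations have a property that we call rigidity (Theorem 2).

*Second*, we reduce 3-SAT to rigid equations with only a polylogarithmic increase in size (Theorem 3). Under the randomized Satisfiability Hypothesis, this rules out estimators with running time $2^{m^{1-\epsilon}}\mathrm{poly}(K)$ (Theorem 4 and Corollary 1). Enumeration and standard dynamic programming give a nearly matching upper bound. Thus HDD's exponent is essentially optimal when $d$ grows as $K^\kappa$ with $0<\kappa\le1/2$. For independent landmarks it can be lowered to $O(\sqrt d)$ and essentially no further.

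*Third*, we show that offline training does not restore efficiency. If there are injective one-way functions secure against polynomial-size circuits, one fixed template of each size defeats every polynomial-size predictor (Theorem 5).

**Limitations.** The reductions are unconditional, but the lower bounds need the stated hypotheses. The templates are synthetic, and the displacements are small compared with the landmark spacing. The noise-free results use a small modification of bilinear interpolation that HDD's model permits.

## 2 Related Work

Elastic image matching is NP-complete (Keysers and Unger 2003), and dynamic programming solves it in time exponential in the image width (Uchida and Sakoe 1998). Inverting a generative network is also NP-hard (Lei et al. 2019), with fine-grained bounds due to Keles and Hegde (2023). These hardness results allow ambiguous instances, which the Lipschitz conditions are designed to exclude. HDD itself argues informally for a "Nyquist limit" on arbitrary Lipschitz mappings. We know of no published lower bound under its conditions.

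Our rigid equations are instances of lattice decoding within the unique decoding radius. The linear-size reductions of Bennett and Peikert (2020) and Aggarwal et al. (2025) do not go below half the minimum distance. Kudria and Luo (2026) prove randomized NP-hardness below that radius, including in the maximum norm, so we do not claim that qualitative fact as new. We need a reduction that has quasi-linear size and produces sparse equations, and we prove it directly.

Several ingredients are borrowed. Local marginals come from Sherali and Adams (1990), and signed local assignments appear in Dinur (2002). Isolation by hashing is due to Valiant and Vazirani (1986). Comparing the numbers of exact and approximate solutions is central to Applebaum (2017). Planar layouts of quadratic area are familiar from Lichtenstein (1982).

## 3 The Deformation Model and the Estimation Problem

### 3.1 Landmarks and Bases

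For vectors, $\|\cdot\|$ is the maximum norm. The image domain consists of unit *cells* centered at the points $\mathbf c\in\mathbb Z^2$ with $\|\mathbf c\|\le2\nu$. The $K=(4\nu+2)^2$ cell corners are the landmarks. As in HDD, a template $T$ and landmark displacements $\mathbf p$ determine an image $I_{\mathbf p}$ by

$$W(\mathbf x;\mathbf p)=\mathbf x+u_{\mathbf p}(\mathbf x),\qquad u_{\mathbf p}(\mathbf x)=\sum_k b_k(\mathbf x)\mathbf p(k),\qquad I_{\mathbf p}(W(\mathbf x;\mathbf p))=T(\mathbf x).\tag{1}$$

Let $b_k^0$ be the bilinear interpolation weights. For $0<\sigma\le1/100$, define on each cell

$$b_k^\sigma=b_k^0\circ\Pi_\sigma,\qquad \Pi_\sigma(\mathbf x)=\mathbf c+\min\{1,(\|\mathbf x-\mathbf c\|/\sigma-1)_+\}\,(\mathbf x-\mathbf c).\tag{2}$$

These weights are constant within distance $\sigma$ of a cell center and bilinear beyond distance $2\sigma$. They are nonnegative, sum to one, interpolate at the landmarks and are supported on at most four cells. Outside the domain, we set $T=0$ and use the weights of the nearest point of the domain.

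The map $\Pi_\sigma$ is 3-Lipschitz, so $u_{\mathbf p}$ is $12\|\mathbf p\|$-Lipschitz. We always have $\|\mathbf p\|<1/12$, which makes the warp invertible.

A *family with $d$ degrees of freedom* partitions the $2K$ coordinates of $\mathbf p$ into $d$ classes and requires equal values within each class. This is a linear case of HDD's over-parameterization, with expanding factor one. Independent landmarks correspond to $d=2K$.

### 3.2 Regular Templates

Fix $s\in[1,\infty]$ and $\gamma\in(0,1)$. An *aligned patch* $R_j$ is a rectangle of cells whose corner cells have centers in $(2\mathbb Z)^2$. Aligned patches range from a single cell to the whole image.

For parameters $\mathbf p,\mathbf q$, let $\Delta I=\|I_{\mathbf p}-I_{\mathbf q}\|_{L^s(R_j)}$, and let $\Delta\mathbf p$ be the maximum norm of $\mathbf p-\mathbf q$ over the landmarks in $R_j$. HDD assumes the following.

**Assumption 1** (Relaxed Lipschitz condition at radius $r$) There are constants $0<\alpha_j\le\gamma$ and $A_j+2\eta_j<\Gamma_j$ such that, for all $\|\mathbf p\|,\|\mathbf q\|\le r$,

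$$\Delta\mathbf p\le\alpha_jr\implies\Delta I\le A_jr,\qquad \Delta\mathbf p\ge\gamma r\implies\Delta I\ge\Gamma_jr.\tag{3}$$

Here $\eta_j=c_Bc_qc_G|R_j|^{1/s}$ is the pull-back error. In this formula $c_B=12$, $c_G$ bounds the Lipschitz constants of the images, and $c_q=r_1/(1-\gamma)$, where $r_1$ is the top radius. HDD's Theorem 7 states the case $s=1$, and its pointwise proof gives the other cases.

**Definition 1** A template with radius $r_1$ is *$\alpha_0$-regular* if Assumption 1 holds with $\alpha_j=\alpha_0|R_j|^{-1/s}$

- on the whole image at radius $r_1$, and
- on every aligned patch at every radius $r\le\gamma r_1$.

Regularity supplies HDD's conditions for any hierarchy of aligned patches that starts from the whole image and has radii $\gamma^{t-1}r_1$.

**Definition 2** In *one-step estimation*, the input is a regular template, a family, and an image $I_{\mathbf p}$ with $\mathbf p$ in the family and $\|\mathbf p\|\le r_1$. The output must satisfy $\|\hat{\mathbf p}-\mathbf p\|\le\gamma r_1$.

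The guess $\hat{\mathbf p}=0$ already has error at most $r_1$. A lower bound for one step therefore applies to any more accurate estimator. Our instances are arrays of explicit tiles, so their pixel values can be computed to any polynomial precision in polynomial time.

### 3.3 The Cost of One Step

In this subsection, $\alpha$ is the constant $\alpha_j$ of the whole image, and comparing two images on one cell counts as one operation. Displacements are smaller than a cell, so the image on a cell depends only on the surrounding $4\times4$ landmarks.

**Theorem 1** (Upper bound) *One-step estimation takes at most $\lceil1/\alpha\rceil^{\min(d,\,8\sqrt K)}\mathrm{poly}(K)$ operations.*

*Proof* Cover $[-r_1,r_1]$ to within $\alpha r_1$ by $q=\lceil1/\alpha\rceil$ values. Use either the $q^d$ members of the family with these coordinate values, or all $q^{2K}$ such vectors. By Eq. 3, the nearest sample has image distance at most $A_jr_1<\Gamma_jr_1$, so its parameter error is below $\gamma r_1$.

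The first set can be enumerated, as in HDD. For the second, the $s$-th power of the distance is a sum over rows of cells (the distance is a maximum if $s=\infty$). Each term depends on at most four consecutive rows of landmarks, or $8\sqrt K$ coordinates. Dynamic programming over the rows finds the nearest sample. □

The factor $|R_j|^{-1/s}$ in Definition 1 cannot be avoided.

**Observation 1** *If any template satisfies Assumption 1 on the whole image, then $\alpha<2\gamma(16/K)^{1/s}$.*

*Proof* Move one landmark by $\gamma r$ in $\lceil\gamma/\alpha\rceil\le2\gamma/\alpha$ equal steps. Some step changes the image by at least $\Gamma_jr\alpha/(2\gamma)$. Perform such steps simultaneously at $K/16$ or more landmarks spaced four apart. They affect disjoint sets of cells, so $(K/16)^{1/s}\Gamma_j\alpha/(2\gamma)\le A_j<\Gamma_j$. □

Our hard templates have constant $\alpha_0$. By HDD's measure of difficulty, $1/\alpha$, they are therefore within a constant factor of the easiest templates possible.

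## 4 Construction of Clockwork Templates

### 4.1 Intuition

A gear turned clockwise by half a tooth looks exactly like the same gear turned counterclockwise by half a tooth. It hides one bit, although any smaller motion can be read from it. A dot between gears moves by the average displacement of the corners of its cell, and so reveals a linear combination of the hidden bits.

The lower layers of the hierarchy see only motions below half a tooth, where nothing is ambiguous. At the top layer each gear is ambiguous, but the dots together determine all the bits. Recovering them requires solving the equations.

### 4.2 Formulation

Let $\theta>0$ be small, with $\pi/\theta$ an integer. Put

$$J_\pm=\begin{pmatrix}1&\mp2\\ \pm1&-1\end{pmatrix},\qquad P_\pm\mathbf x=(x_1\mp x_2,\ \pm x_2).$$

Let $(\rho,\varphi)$ be the polar coordinates of $P_\pm\mathbf x$. The matrix $P_\pm J_\pm P_\pm^{-1}$ is a quarter turn. Hence $e^{\tau J_\pm}=\cos\tau\,\mathrm{Id}+\sin\tau\,J_\pm$ preserves $\rho$ and adds $\tau$ to $\varphi$. We also have

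$$J_\pm(1,\pm1)=(-1,0),\qquad J_\pm(1,\mp1)=(3,\pm2).\tag{4}$$

In coordinates centered on a cell, the tiles are

$$T_{\rm gear}^\pm(\mathbf x)=a(\rho)+\theta\,b(\rho)\cos(\pi\varphi/\theta),\qquad T_{\rm dot}(\mathbf x)=(\sigma/2-\|\mathbf x\|)_+.$$

The function $a$ vanishes outside $[0.1,0.2]$ and equals $\rho^2$ on $[0.12,0.18]$. The function $b$ vanishes outside $[0.2,0.3]$ and equals 1 on $[0.22,0.28]$. Both are interpolated linearly on the remaining intervals.

The Lipschitz constants of the tiles are bounded by an absolute constant. Since $\|\mathbf x\|/\sqrt2\le\rho\le\sqrt5\|\mathbf x\|$, a gear lies in $0.04\le\|\mathbf x\|\le0.43$, where the bases are bilinear.

The cell centered at $(2i,2j)$ holds gear $(i,j)$, of sign $(-1)^{i+j}$. Each landmark is then a corner of exactly one gear cell. A set $\mathcal D$ of other cells holds dots, and the remaining cells are blank.

For an integer vector $\mathbf w$ indexed by the gears, let $V\mathbf w$ displace each corner $\mathbf l$ of gear $g$ by $w_gJ_g(\mathbf l-\mathbf c_g)$. The *reading* at a cell is the average of its four corner values:

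$$\mu_{\mathbf c}(\mathbf w)=u_{V\mathbf w}(\mathbf c)\in\tfrac18\mathbb Z^2.$$

We call $\mathcal D$ *rigid* if no nonzero $\mathbf w$ with entries in $\{0,\pm1\}$ has zero reading at every dot.

For bits $y_g\in\{0,1\}$, let $\mathbf p^{\mathbf y}$ move the corners of gear $g$ by the map $e^{(2y_g-1)\theta J_g}$ about its center. Then

$$\mathbf p^{\mathbf y}=\mathbf p^{\mathbf 0}+2\sin\theta\;V\mathbf y,\qquad \|\mathbf p^{\mathbf y}\|\le r_1:=\tfrac32\theta+\theta^2\le2\theta.\tag{5}$$

**Lemma 1** (Hidden bits) *For sufficiently small $\theta$, the image $I_{\mathbf p^{\mathbf y}}$ is computable from the readings $\mu_{\mathbf c}(\mathbf y)$, $\mathbf c\in\mathcal D$. The bits $\mathbf y$ are computable from any estimate within $\gamma r_1$ of $\mathbf p^{\mathbf y}$.*

*Proof* Bilinear interpolation reproduces affine maps. Each gear is therefore turned by $\pm\theta$, and becomes $a(\rho)-\theta b(\rho)\cos(\pi\varphi/\theta)$ in both cases. The bases are constant on each dot, so the dot is translated by $u_{\mathbf p^{\mathbf 0}}(\mathbf c)+2\sin\theta\,\mu_{\mathbf c}(\mathbf y)$.

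By Eq. 4, the two positions of a gear differ by $3\sin\theta$ in one coordinate. This exceeds $2\gamma r_1$ for small $\theta$, so rounding that coordinate recovers the bit. □

### 4.3 The Lipschitz Conditions

**Lemma 2** (What one cell reveals) *There is an absolute constant $C_0\ge1$ such that the following holds for sufficiently small $\theta\le\sigma/4$. Let $\|\mathbf p\|,\|\mathbf q\|\le2\theta$ and $\mathbf z=\mathbf p-\mathbf q$, and compute $\Delta I$ and $\Delta\mathbf p$ on one cell.*

1. *On any cell, $\Delta I\le C_0\Delta\mathbf p$.*
2. *On a dot cell, $\|u_{\mathbf z}(\mathbf c)\|\le24\sigma^{-2/s}\Delta I$.*
3. *On a gear cell, some integer $w$ satisfies $\|\mathbf z(\mathbf l)-2\theta wJ(\mathbf l-\mathbf c)\|\le C_0(\Delta I+\theta\Delta\mathbf p)$ at all four corners.*

*Proof* See the Appendix. □

**Theorem 2** (Regularity) *There are $\alpha_0,\theta_0>0$, depending only on $\gamma,\sigma,s$, such that the template is $\alpha_0$-regular whenever $\mathcal D$ is rigid and $\theta\le\theta_0K^{-1/s}$.*

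*Proof* Put $\omega=(1-\gamma)/100$ and $c_0=\omega/(24C_0)$, and take $\theta\le c_0$. We show that in both cases of Definition 1,

$$c_0\sigma^{2/s}\Delta\mathbf p\le\Delta I\le C_0|R_j|^{1/s}\Delta\mathbf p.\tag{6}$$

The right inequality follows from Lemma 2(1).

Suppose that the left inequality fails, so that $\Delta\mathbf p>0$. Every landmark of an aligned patch belongs to a gear inside the patch. Lemma 2(3) gives integers $w_g$ such that, on these landmarks,

$$\|\mathbf z-2\theta V\mathbf w\|\le C_0(c_0+\theta)\Delta\mathbf p\le\omega\Delta\mathbf p.\tag{7}$$

By Eq. 4, it follows that $3\theta|w_g|\le(1+\omega)\Delta\mathbf p$. Note also that $2r_1\le3\theta(1+\omega)$.

At a radius of at most $\gamma r_1$, we obtain $|w_g|\le\gamma(1+\omega)^2<1$. Hence $\mathbf w=0$.

On the whole image at radius $r_1$, we obtain $|w_g|\le(1+\omega)^2<2$. For each dot, Lemma 2(2) and Eq. 7 give

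$$2\theta\|\mu_{\mathbf c}(\mathbf w)\|\le(24c_0+\omega)\Delta\mathbf p\le8\omega\theta.$$

The reading is thus smaller than $1/8$, so it is zero. Rigidity gives $\mathbf w=0$.

In both cases Eq. 7 becomes $\Delta\mathbf p\le\omega\Delta\mathbf p$, a contradiction. This proves Eq. 6.

Now Eq. 3 holds with $\Gamma_j=\Gamma:=c_0\sigma^{2/s}\gamma$, $A_j=\Gamma/2$ and $\alpha_0=\Gamma/(2C_0)$. Finally, $\eta_j=O(\theta K^{1/s}/(1-\gamma))$, which is below $\Gamma/4$ when $\theta_0$ is small. □

Eq. 6 also gives the global Lipschitz condition of the 2012 method, with ratio $L_2/L_1=O(K^{1/s})$.

### 4.4 Drawing a System of Equations

**Definition 3** A *system of size $N$* has at most $N$ unknowns $y_a\in\{0,1\}$ and at most $N$ equations $y_a=y_b+y_c$. Some unknowns are *pinned* to prescribed values. The system is *rigid* if no nonzero vector with entries in $\{0,\pm1\}$ satisfies the equations and vanishes on the pinned unknowns.

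**Lemma 3** (Layout) *Given a system of size $N$ and $\nu>5N$, one can compute in time $\mathrm{poly}(K)$ a dot pattern $\mathcal D$, independent of the prescribed values, with the following properties.*

1. *If the system is rigid, so is $\mathcal D$.*
2. *Every solution extends, by copying entries and adding zeros, to gear bits $\mathbf y$. Their readings on $\mathcal D$ are computable from the prescribed values.*
3. *For every $d$ with $24N+32\le d\le2K$, one can compute from the system a family with $d$ degrees of freedom that contains these $\mathbf p^{\mathbf y}$.*

*Proof* Call the cell centered at $(2i+1,2j+1)$ a *junction*, with the parity of $i+j$. Put $\delta_1=w_{i,j}-w_{i+1,j+1}$ and $\delta_2=w_{i,j+1}-w_{i+1,j}$. By Eq. 4, its reading satisfies

$$8\mu=\begin{cases}(\delta_1+\delta_2)(-1,0)&i+j\text{ even},\\ \delta_1(3,-2)+\delta_2(3,2)&i+j\text{ odd}.\end{cases}$$

*Lines.* Put a dot in every odd junction. These readings vanish exactly when $\mathbf w$ has the form $w_{i,j}=X_{i+j}$ for even $i+j$ and $w_{i,j}=Y_{i-j}$ for odd $i+j$. The gears thus form two crossing families of lines. The even junction with $(u,v)=(i+j,i-j)$ then reads a fixed nonzero multiple of

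$$X_u-X_{u+2}+Y_{v-1}-Y_{v+1}.\tag{8}$$

Assign line $X_{4a}$ to unknown $a\ge1$, and lines $Y_{6e-3}$ and $Y_{6e-1}$ to equation $e\ge1$. All other lines are pinned to zero. The lines of pinned unknowns are pinned to their prescribed values.

*Pins.* The cell between gears $(i,j)$ and $(i+1,j)$ has

$$4\mu=w_{i,j}(1,\pm1)-w_{i+1,j}(1,\mp1),$$

which determines both entries. Line $X_u$ contains gear $(u/2,u/2)$, which has a horizontal neighbor on $Y_1$ or $Y_{-1}$. Line $Y_v$ contains gear $((1+v)/2,(1-v)/2)$, whose left neighbor is on $X_0$. The lines $X_0$ and $Y_{\pm1}$ are pinned to zero. For every pinned line, put a dot between such a pair of gears.

*Equations.* If equation $e$ is $y_a=y_b+y_c$, put dots at the even junctions

$$(u,v)=(4a,\,6e-4),\quad(4b-2,\,6e),\quad(4c-2,\,6e-2).$$

They lie in the array because $\nu>5N$. By Eq. 8, they read multiples of

$$X_{4a}-Y_{6e-3},\qquad Y_{6e-1}-X_{4b},\qquad Y_{6e-3}-Y_{6e-1}-X_{4c}.$$

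If all readings vanish, the values $X_{4a}$ satisfy the equations and vanish on the pinned unknowns. Every other line is zero or copies one of these values. This proves (1).

Given a solution, set $X_{4a}=y_a$ for each unknown, and $Y_{6e-3}=y_a$, $Y_{6e-1}=y_b$ for each equation. The junction dots read zero, and the other dots involve only prescribed values. This proves (2).

For (3), form one group of gears for each of the at most $3N$ unpinned lines. Divide the other gears into at most four groups by sign and bit. Gears in a group share all eight displacement coordinates, which gives at most $24N+32$ classes. Split classes until there are $d$. □

## 5 Rigid Systems from Satisfiability

### 5.1 Intuition

A unique solution does not make a system rigid. Rigidity requires that *no* two binary vectors have the same readings, whether or not either is a solution.

We describe each small set of variables by indicator unknowns. A vector that violates rigidity then looks locally like the difference of two assignments. Where the assignments agree they cancel, and the constraints there go unchecked. To limit cancellation, we attach extra variables, called labels, to each constraint. Logarithmically many random labels suffice, provided that a few unchecked constraints cannot create many new solutions.

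### 5.2 Labeled Constraints

Consider Boolean variables with constraints $Q$, each involving a set $\mathrm{var}(Q)$ of at most four variables. Each constraint has a *label set* $\Lambda(Q)\supseteq\mathrm{var}(Q)$ of variables. Some variables may be *observed*, which means that their values are prescribed. Define

$$\Lambda(i)=\{i\}\cup\bigcup_{Q:\,i\in\mathrm{var}(Q)}\Lambda(Q).$$

A *phantom pair* consists of two distinct assignments that agree on the observed variables, such that both satisfy $Q$ whenever they differ somewhere on $\Lambda(Q)$.

**Lemma 4** (Linearization) *One can construct in polynomial time a system of size $O(\sum_Q|\Lambda(Q)|+\sum_i|\Lambda(i)|^2)$ whose solutions encode exactly the satisfying assignments with the observed values. The observed values affect only the values of pins. If there is no phantom pair, the system is rigid.*

*Proof* A *scope* is a subset of $\mathrm{var}(Q)\cup\{l\}$ with $l\in\Lambda(Q)$, or a subset of $\{i,l,l'\}$ with $l,l'\in\Lambda(i)$. An *event* is a set of assignments whose membership is determined by one scope.

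Introduce one unknown $y_E$ for each event, shared by all scopes that determine it. Impose $y_{E\cup F}=y_E+y_F$ for disjoint events on a common scope. Pin the following unknowns:

- the sure event, to 1;
- each event on $\mathrm{var}(Q)\cup\{l\}$ that implies a violation of $Q$, to 0;
- the event $[x_i=1]$ for each observed variable, to its value.

Scopes have at most five variables, which gives the size bound. On each scope, a solution is a point mass. These point masses agree with the assignment $x_i=y_{[x_i=1]}$, and the pins make this assignment satisfying. Conversely, the event indicators of a satisfying assignment with the observed values solve the system.

Now let $z\ne0$ violate rigidity. On each scope $U$, it is an additive set function with total mass zero and values in $\{0,\pm1\}$. Its positive atoms have total mass at most one. It is therefore either zero or a difference $\delta_{a^U}-\delta_{b^U}$ of two distinct point masses.

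Let $D=\{i:z_{[x_i=1]}\ne0\}$. The second case occurs exactly when $U$ meets $D$, so $D$ is nonempty. If $U'\subseteq U$ also meets $D$, then $a^U$ and $b^U$ restrict to $a^{U'}$ and $b^{U'}$.

For a variable $i$ with some $l\in\Lambda(i)\cap D$, read the values $a_i,b_i$ from the scope $\{i,l\}$. The scopes $\{i,l,l'\}$ show that the choice of $l$ does not matter. For all other variables, set $a_i=b_i=0$. Then $a$ and $b$ differ exactly on $D$, which contains no observed variable.

Suppose that $l\in\Lambda(Q)\cap D$, and put $U=\mathrm{var}(Q)\cup\{l\}$. The assignments $a,b$ agree with $a^U,b^U$ on $\mathrm{var}(Q)$. Both satisfy $Q$, since $z$ vanishes on violating atoms. Thus $(a,b)$ is a phantom pair. □

### 5.3 A Reduction of Quasi-linear Size

We use three published results.

- **Short PCPs** (Ben-Sasson and Sudan 2008; Dinur 2007), with bounded occurrence (Papadimitriou and Yannakakis 1991). A 3-CNF with $n$ clauses can be mapped in polynomial time to one with $n\,\mathrm{polylog}\,n$ clauses, in which each variable occurs $O(1)$ times. Satisfiable formulas remain satisfiable. For unsatisfiable ones, every assignment violates at least a fixed positive fraction of the new clauses.
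- **Sorting networks** (Batcher 1968). One can sort $n$ bits with $O(n\log^2n)$ comparators, each consisting of an AND gate and an OR gate.
- **Fast multiplication** (Cantor and Kaltofen 1991). Polynomials of degree $O(n)$ over $\mathbb F_2$ can be multiplied by an explicit bilinear circuit of size $n\,\mathrm{polylog}\,n$. Fixing one factor gives an XOR circuit of that size for any Toeplitz matrix with $O(n)$ rows and columns.

We also use the elementary fact that a uniformly random Toeplitz matrix over $\mathbb F_2$ maps any fixed nonzero vector to a uniformly random vector.

**Theorem 3** (Rigid systems) *A randomized polynomial-time algorithm maps a 3-CNF with $n$ clauses to a system of size $n\,\mathrm{polylog}\,n$. If the formula is unsatisfiable, the system has no solution. If it is satisfiable, then with probability at least $1/\mathrm{poly}(n)$ the system is both solvable and rigid.*

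*Proof* Apply the PCP reduction first, and let $n$ now denote the number of variables, which we may assume is large. Choose the following independently and uniformly:

- integers $0\le k\le n/\log_2n$ and $2\le t\le n+2$;
- Toeplitz matrices $G\in\mathbb F_2^{10n\times n}$ and $H\in\mathbb F_2^{t\times n}$;
- a vector $h\in\mathbb F_2^t$.

*Construction.* Build a circuit on an input $x\in\{0,1\}^n$ with three parts.

1. The *counter* has one gate per clause, which reads $x$ directly and indicates a violation. It sorts these bits in decreasing order. Each output after the first $k$ is separately tested to be zero.
2. The *hash* computes $Hx$ and tests each output against the corresponding bit of $h$.
3. The *encoder* computes $Gx$.

The last two parts use XOR and copy gates, with bounded fan-out. The wires are the variables, and the gates and tests are the constraints. No variable is observed. Each variable occurs in $O(1)$ constraints. Let $M=n\,\mathrm{polylog}\,n$ bound the number of constraints for all random choices.

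Label each constraint by its own variables and by $g$ independent uniform encoder outputs, where $g=O(\log n)$ satisfies

$$\lambda:=(3/4)^g\le\frac1{2n^2M}.$$

Lemma 4 gives a system of size $O(Mg^2)$. A solution yields an input that violates at most $k=o(n)$ clauses. This is impossible if the original formula is unsatisfiable.

*Choice of parameters.* Suppose the formula is satisfiable. Let $Z(j)$ count the inputs that violate at most $j$ clauses, and let $k^*$ maximize $Z(j)n^{-j}$ over integers $j\ge0$. Since $Z(0)\ge1$ and $Z(j)\le2^n$, we have $k^*\le n/\log_2n$. Maximality also gives

$$Z(k^*+j)\le n^jZ(k^*)\qquad(j\ge0).\tag{9}$$

With probability at least $(n+1)^{-2}$, we have $k=k^*$ and $\beta:=Z(k)2^{-t}\in(1/8,1/4]$.

By Hoeffding's inequality and a union bound, with probability at least $1-2^ne^{-5n/4}\ge1/2$, the matrix $G$ maps every nonzero vector to one with at least a quarter of its entries nonzero. Fix such $k$, $t$ and $G$.

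*Counting phantom pairs.* If one member of a phantom pair violates $Q$, the two members agree on $\Lambda(Q)$, and so both violate $Q$. They therefore violate the same set $\Phi$ of constraints.

An assignment is determined by its input and its violated gates. Hence the pair is determined by $\Phi$ and its two inputs $x\ne x'$. Four conditions must hold.

(a) Both inputs violate at most $k+|\Phi|$ clauses. Indeed, a correct comparator preserves the number of ones. Each violated gate changes that number by at most one, and each violated test admits one additional one.

(b) $H(x\oplus x')=0$. The two members agree on all tested wires, and their common faults cancel in the difference of two runs of an XOR circuit.

(c) The vector $h$ equals a value determined by $H$, $x$ and $\Phi$.

(d) All random labels of the constraints in $\Phi$ fall on zeros of $G(x\oplus x')$. This again uses the cancellation of common faults.

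Condition (b) has probability $2^{-t}$ over $H$. Given $H$, conditions (c) and (d) are independent, with probabilities $2^{-t}$ and at most $\lambda^{|\Phi|}$. For every $H$, there are at most $\binom Mj$ sets $\Phi$ of size $j$. By (a) and Eq. 9, the number $n_{\rm ph}$ of ordered phantom pairs satisfies

$$\mathbb E\,n_{\rm ph}\le4^{-t}\sum_j\binom Mj\lambda^jZ(k+j)^2\le\beta^2(1+\lambda n^2)^M\le2\beta^2.$$

*Conclusion.* The number $n_{\rm sol}$ of satisfying assignments of the circuit has expectation $\beta$. Any two of them form a phantom pair. Thus $n_{\rm sol}\le1$ when $n_{\rm ph}=0$, and $n_{\rm sol}\le n_{\rm ph}$ otherwise. It follows that

$$\Pr[n_{\rm sol}=1,\ n_{\rm ph}=0]\ge\mathbb E[n_{\rm sol}-n_{\rm ph}]\ge\beta-2\beta^2>\tfrac1{16}.$$

On this event, Lemma 4 makes the system solvable and rigid. The overall probability is at least $1/(32(n+1)^2)$. □

## 6 Lower Bounds for Deformation Estimation

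### 6.1 The Running Time Needed

**Theorem 4** (The reduction theorem) *Fix $\gamma\in(0,1)$, $\sigma\in(0,1/100]$ and $s\in[1,\infty]$, and take $\alpha_0$ from Theorem 2. There is a constant $c$ with the following property. Given a 3-CNF with a sufficiently large number $n$ of clauses, a grid size $K$, and $d\le2K$ with*

$$\min(d,\sqrt K)\ge n(\log n)^c,$$

*a randomized algorithm constructs in time $\mathrm{poly}(K)$ a template, a family with $d$ degrees of freedom, an image, and a polynomial-time test for estimates, such that:*

1. *If the formula is satisfiable, then with probability at least $1/\mathrm{poly}(n)$ the result is an $\alpha_0$-regular instance of one-step estimation, and every correct estimate passes the test.*
2. *If the formula is unsatisfiable, no estimate passes the test.*

*Proof* Construct the system of Theorem 3, of size $N$. Choose $c$ so that the hypothesis implies $\nu>5N$ and $d\ge24N+32$. Take the dot pattern, readings and family from Lemma 3, and choose $\theta=\Theta(K^{-1/s})$ small enough for Lemma 1 and Theorem 2. Draw the image from the readings as in Lemma 1. None of these steps needs a solution of the system.

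The test rounds an estimate to gear bits and checks that the bits assigned to the unknowns solve the system. If the system is solvable and rigid, Theorem 2 gives regularity. The image is then exactly $I_{\mathbf p^{\mathbf y}}$, and any correct estimate rounds to $\mathbf y$. If the formula is unsatisfiable, the system has no solution. □

The *randomized Satisfiability Hypothesis* states that for no $\epsilon>0$ does a bounded-error algorithm decide 3-SAT with $n$ clauses in time $2^{O(n^{1-\epsilon})}$. Its deterministic form goes back to Stearns and Hunt (1990); see also MIT Hardness Group et al. (2026). We do not use the Exponential Time Hypothesis.

**Corollary 1** (The exponent) *In the setting of Theorem 4, fix a rational $\kappa\in(0,1]$. Restrict one-step estimation to $\alpha_0$-regular instances with $d=\lceil2K^\kappa\rceil$, and let $m=\min(d,\sqrt K)$.*

1. *The problem can be solved with $2^{O(m)}$ operations if $s=\infty$, and $2^{O(m\log m)}$ operations otherwise.*
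2. *It has no randomized polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$.*
3. *Under the randomized Satisfiability Hypothesis, it has no randomized algorithm with running time $2^{m^{1-\epsilon}}\mathrm{poly}(K)$, for any $\epsilon>0$.*

*Proof* Here $K=\mathrm{poly}(m)$ and $1/\alpha=O(K^{1/s})$, so (1) follows from Theorem 1.

For the other parts, use the smallest grid allowed by Theorem 4, which has $m=n\,\mathrm{polylog}\,n$. Run the estimator on polynomially many independent outputs of the reduction, stopping each run at its time bound. Accept if any estimate passes its test. This decides 3-SAT with one-sided error, in polynomial time for (2) and in time $2^{O(n^{1-\epsilon/2})}$ for (3). □

In particular, part (3) bounds the number of samples in any variant of HDD whose total time, including sample selection, is polynomial in $K$ and that number.

### 6.2 Exactly Bilinear Bases

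HDD's one-step guarantee (its Theorem 2) tolerates an input $I$ with $\|I-I_{\mathbf p}\|\le\eta r_1$, provided that $A_j+2\eta<\Gamma_j$. With such a tolerance, the modification in Eq. 2 is unnecessary.

**Corollary 2** *Let $s=\infty$, and fix any sufficiently small $\eta>0$. Theorem 4 and the lower bounds of Corollary 1 hold for the bilinear bases $b_k^0$, if the input image may have error $\eta r_1$. The instances satisfy $A_j+2\eta<\Gamma_j$.*

*Proof* For $s=\infty$, the constants $\Gamma$ and $\alpha_0$ in the proof of Theorem 2 do not depend on $\sigma$. Replacing $b^\sigma_k$ by $b^0_k$ changes the warp by at most $8\sigma\|\mathbf p\|$ and its inverse by at most $16\sigma\|\mathbf p\|$. It therefore changes the image by $O(\sigma\|\mathbf p\|)$.

Given $\eta\le\Gamma/16$, choose $\sigma$ to make this change at most $\eta\|\mathbf p\|$. Choose $\theta$ so that every $\eta_j\le\eta$. For the bilinear bases, Eq. 3 now holds with $A_j=\Gamma/2+2\eta$ and $\Gamma_j=\Gamma-2\eta$, and these satisfy $A_j+2\eta<\Gamma_j$. The image drawn by the reduction is within $\eta r_1$ of the true bilinear image. □

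### 6.3 Predictors with Unlimited Training

In Theorem 4 the template depends on the formula. This leaves open whether expensive training on a fixed template could produce a small predictor.

**Theorem 5** (A fixed template) *Fix $\gamma,\sigma,s$ as in Theorem 4. Let $F$ be an injective function computed by a Boolean circuit of size $M$. There is an $\alpha_0$-regular template with $\mathrm{poly}(M)$ independent landmarks, and a map $x\mapsto\mathbf p(x)$ with $\|\mathbf p(x)\|\le r_1$, such that the following are computable in polynomial time:*

1. *$\mathbf p(x)$ from $x$;*
2. *$I_{\mathbf p(x)}$ from $F(x)$;*
3. *$x$ from any estimate within $\gamma r_1$ of $\mathbf p(x)$.*

*Proof* Use the gates as constraints, observe the outputs, and let every label set contain all the variables. A phantom pair would consist of two distinct correct computations with the same output, which injectivity excludes.

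Lemma 4 therefore gives a rigid system in which $F(x)$ affects only the prescribed values. By Lemma 3, the dot pattern does not depend on those values. Theorem 2 and Lemma 1 give the claims. □

Suppose that $F$ ranges over a family of injective one-way functions secure against polynomial-size circuits. By (2) and (3), any predictor of polynomial circuit size achieves error at most $\gamma r_1$ for only a negligible fraction of the inputs $x$. This holds however much data and time were used to train it.

## 7 Limitations and Future Work

Our bounds leave a factor $m^{o(1)}$ in the exponent, and they do not determine the best base. They concern the term $C_1^d$ and say nothing about the term $C_2\log1/\epsilon$.

The radius $r_1$ is a small constant fraction of the landmark spacing for $s=\infty$, and has order $K^{-1/s}$ otherwise. HDD's theory allows this, but its practical choice of radius is comparable to the patch size. We have not analyzed that regime.

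We also leave open the case of exactly bilinear bases with noise-free images. There the slight change in the shape of a dot can reveal the neighboring bits, so a different construction would be needed.

## 8 Conclusion

The relaxed Lipschitz conditions ensure that an image determines its deformation stably, but they do not make that deformation easy to compute. On clockwork templates, one step of the descent suffices to decide satisfiability for formulas of size nearly $\min(d,\sqrt K)$. Under the randomized Satisfiability Hypothesis, this is the correct exponent for the grid model studied here, up to a subpolynomial factor.

## Appendix: Proof of Lemma 2

All implicit constants are absolute. Center the cell at the origin. Given $\mathbf x$, define $\mathbf x'$ by $W(\mathbf x';\mathbf q)=W(\mathbf x;\mathbf p)$. Then

$$\mathbf x'-\mathbf x=u_{\mathbf z}(\mathbf x)+u_{\mathbf q}(\mathbf x)-u_{\mathbf q}(\mathbf x').$$

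Since $u_{\mathbf q}$ is $24\theta$-Lipschitz, for small $\theta$ we have

$$\|\mathbf x'-\mathbf x\|\le2\|u_{\mathbf z}(\mathbf x)\|,\qquad\|\mathbf x'-\mathbf x-u_{\mathbf z}(\mathbf x)\|\le48\theta\|u_{\mathbf z}(\mathbf x)\|.\tag{10}$$

**Part 1.** If the images differ at a point of the cell, one of them is nonzero there, say $I_{\mathbf p}$. The tiles vanish within $0.07$ of cell boundaries, so the preimage $\mathbf x$ lies in the same cell. By Eq. 10, the difference is $|T(\mathbf x)-T(\mathbf x')|=O(\Delta\mathbf p)$.

**Part 2.** Both images are translates of the dot, supported in $\|\mathbf x\|\le\sigma$. The dot has integral $\sigma^3/6$, so

$$\int\mathbf x\,(I_{\mathbf p}-I_{\mathbf q})\,d\mathbf x=\frac{\sigma^3}6\,u_{\mathbf z}(0).$$

By Hölder's inequality, the left side has norm at most $\sigma(4\sigma^2)^{1-1/s}\Delta I$. Rearranging gives the claim.

**Part 3.** Put $\delta=\Delta I+\theta\Delta\mathbf p$, and note that $\Delta\mathbf p\le4\theta$. Let $\Omega_1=\{0.13\le\rho\le0.17\}$ and $\Omega_2=\{0.23\le\rho\le0.27\}$.

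For small $\theta$, the warp maps these rings into the cell with Jacobian at least $1/2$. The $L^1$ norm on a unit cell is at most the $L^s$ norm. A change of variables and Eq. 10 therefore give

$$\int_{\Omega_1\cup\Omega_2}|T(\mathbf x+u_{\mathbf z}(\mathbf x))-T(\mathbf x)|\,d\mathbf x=O(\delta).\tag{11}$$

On both rings, $u_{\mathbf z}$ equals the bilinear field $v$ that interpolates $\mathbf z$ at the corners.

*The inner ring forces a rotation.* Near $\Omega_1$ we have $T(\mathbf x)=\langle P\mathbf x,P\mathbf x\rangle$. Expanding the square in Eq. 11, and using $(\Delta\mathbf p)^2=O(\delta)$, gives

$$\int_{\Omega_1}|\langle P\mathbf x,Pv(\mathbf x)\rangle|\,d\mathbf x=O(\delta).$$

The left side is a fixed seminorm on the eight-dimensional space of bilinear fields. We compute its kernel.

If it vanishes at a field $v_0$, then $\langle P\mathbf x,Pv_0(\mathbf x)\rangle$ is the zero polynomial. The two coordinates of $P\mathbf x$ are coprime linear forms, so $v_0(\mathbf x)=f(\mathbf x)J\mathbf x$ for a polynomial $f$ of degree at most one. The first component, $f\cdot(x_1\mp2x_2)$, has no $x_2^2$ term. The second, $f\cdot(\pm x_1-x_2)$, has no $x_1^2$ term. Hence $f$ is constant, and the kernel consists of the multiples of $J\mathbf x$.

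On a fixed complement of the kernel, the seminorm is a norm. Equivalence of norms in finite dimension gives

$$v(\mathbf x)=\tau J\mathbf x+O(\delta)\ \text{ on the cell},\qquad|\tau|=O(\Delta\mathbf p).\tag{12}$$

*The outer ring forces a whole number of teeth.* Since $\tau^2=O(\delta)$, we have $\mathbf x+v(\mathbf x)=e^{\tau J}\mathbf x+O(\delta)$. On $\Omega_2$, Eq. 11 becomes

$$\theta\int_{\Omega_2}\bigl|\cos(\pi(\varphi+\tau)/\theta)-\cos(\pi\varphi/\theta)\bigr|\,d\mathbf x=O(\delta).$$

Because $\pi/\theta$ is an integer, the left side is a fixed positive multiple of

$$\theta\,|\sin(\pi\tau/(2\theta))|\ge\operatorname{dist}(\tau,2\theta\mathbb Z).$$

Thus $\tau=2\theta w+O(\delta)$ for an integer $w$. Evaluating Eq. 12 at the corners completes the proof. □
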